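# CERTIFYING HORN DEDUCTION IN TRANSFORMERS AT QUADRATICALLY MANY SUBSTITUTIONS PER STEP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Transformer can avoid storing the ground instances of a Horn program and still spend one step on each of them. For a fixed program with $n$ ground atoms and $G$ rule instances, the certified construction of Anonymous (2026) uses $O(n)$ state coordinates and parameters and guarantees closure after $O(Gn)$ macrosteps. We show that $N$ positions can process $N^2$ instances per macrostep, including under recursion. Suppose rules have at most $v$ variables and predicates have arity at most $a\le v$. For every state budget $n\le S\le G$, we construct a looped Transformer with softmax, RMS normalization, and SiLU that has $N=\Theta(S^{1-a/v})$ positions and $O(S^{a/v})$ nonzero parameters. It reaches closure in $O(\delta+G/N^2)$ macrosteps, where $\delta$ is the derivation depth. A variant with $O(\sqrt G)$ positions needs only $\delta$ macrosteps. A single residual of width $O(n)$, as in the earlier construction, needs $O(n+G/n)$. These networks have invariant boxes of any prescribed radius below one and remain correct at every horizon in logarithmic-precision floating-point arithmetic. Unless general CNF satisfiability has an exponentially faster algorithm than exhaustive search, no construction uniform in the program improves the exponent two for many positions or the exponent one for a single residual.

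## 1 INTRODUCTION

A guarantee that a network follows a deduction is of limited use if the deduction must visit every rule instance in turn. A rule with $v$ variables over $c$ constants has $G=c^v$ instances, while predicates of arity $a$ have only about $n=c^a$ ground atoms. We ask how many of these instances a certified Transformer can process in one step when its state is much smaller than $G$.

Our starting point is Theorem 5 of Anonymous (2026), which we call the *source theorem*. It gives seven shared blocks that generate substitutions internally, reuse derived facts, and map a box around each logical state into the box around its successor. For a fixed program, the width and parameter count are $O(n)$. One macrostep tests one substitution, and closure is guaranteed after $O(Gn)$ macrosteps. The certificate assumes real arithmetic, requires some coordinates to be exact, and has a radius that decreases with the program, equal to $1/832$ for reachability.

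Other general constructions pay for the $G$ instances in different resources. Simulations of sequential machines pay in time (Giannou et al., 2023; Zhou & Lu, 2026). The differentiable Horn operator of Mejri (2026) has parameters for every ground rule. Padded Transformers evaluate first-order formulas with one position per assignment (Merrill & Sabharwal, 2025), as does the clique construction of Lee et al. (2026). Sanford et al. (2024) and Yehudai et al. (2025) distribute computations over fewer positions, but allow arbitrary positionwise maps, so enumeration within a position is not charged.

Attention offers a further resource, because it compares all pairs of positions. Alman & Yu (2025) show that one head solves Orthogonal Vectors. Satisfiability and hyperclique detection reduce to that problem by splitting the variables in half (Williams, 2005; Abboud et al., 2018). Together these ideas test a single rule body with about $\sqrt G$ externally prepared vectors, and they are the closest precedent for our attention step. They do not produce the vectors inside the network, keep the state linear in $n$, or handle recursion. For these tasks we adapt domain partitioning for joins (Afrati & Ullman, 2010), semi-naive evaluation (Bancilhon & Ramakrishnan, 1986), and the work–depth argument of Brent (1974). Correcting intermediate errors is also an established technique (Wei et al., 2022; Brösamle & Eckstein, 2026), and our SiLU threshold and cancellation units come from the source.

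We prove four results. **First**, a constant number of blocks tests $N^2$ substitutions on $N$ positions and stores every resulting head. **Second**, these blocks have invariant boxes of any radius below one, with no exact coordinates and with a floating-point guarantee. **Third**, an internal schedule reaches closure in $O(\delta+G/N^2)$ macrosteps, so the derivation depth $\delta$ enters additively. This is possible with linear state and sublinearly many parameters whenever $v>a$. **Fourth**, the exponent two is conditionally optimal, while a single residual, or a simulated parallel machine with linearly many processors, is limited to exponent one.

## 2 LOGICAL STATES AND THE LOOPED NETWORK

**Logical specification.** Let $\mathcal R$ be a nonempty function-free definite Horn program over $c\ge2$ constants. Rules may contain constants, repeated variables, head-only variables, and empty bodies. Let $a\ge1$ be the largest arity, and let $v$ be the larger of $a$ and the largest number of variables in a rule. Put
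$$n=c^a,\qquad G=c^v .$$
The operator $\mathcal T$ adds to a fact set the heads of all ground rules whose bodies it contains. The *derivation depth* $\delta$ of an input $\Gamma$ is the least $t$ with $\mathcal T^t(\Gamma)=\mathrm{Cl}_{\mathcal R}(\Gamma)$.

Asymptotic notation hides factors of the form $2^{O(v)}|\mathcal R|^{O(1)}$, where $|\mathcal R|$ is the length of the program and its vocabulary. It also hides $\varepsilon^{-O(1)}$ when a parameter $\varepsilon$ occurs. For a fixed program these factors are constants. In particular, there are $\Theta(n)$ ground atoms and $\delta=O(n)$. If some rule has at least $a$ variables, there are $\Theta(G)$ rule–substitution pairs. We write $[k]=\{0,\dots,k-1\}$, and logarithms are binary.

**Native execution.** The state consists of $L$ positions of width $d$, and its *size* is $Ld$. Each residual sublayer reads the RMS-normalized state
$$\mathcal N(y)=\frac{g\,y}{\sqrt{\|y\|_2^2/d+\varepsilon_{\rm norm}}},\qquad \varepsilon_{\rm norm}>0 .$$
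A sublayer is either a positionwise affine–SiLU–affine map or unmasked softmax attention. A *block* consists of a feed-forward sublayer, one attention head, and another feed-forward sublayer. The head may have zero output. A *macrostep* $F$ applies a fixed list of blocks, and $W$ counts the nonzero parameters in that list.

**Interpretation.** A bit array $z\in\{0,1\}^{L\times d}$ has the box
$$\mathcal Q_r(z)=\{x:\|x-(2z-\mathbf 1)\|_\infty\le r\}.$$
Each atom is read from the sign of one fixed coordinate at every block boundary. As in the source, the input is supplied as an initial internal state. It contains the input facts, fixed position and domain labels, and otherwise zero bits.

## 3 CONSISTENT VARIABLE BINDING ACROSS PAIRS OF POSITIONS

**Instructions.** We describe computations by two operations on bit arrays. Section 4 realizes each by one block.

A *local instruction* applies the same map
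$$z_i\longmapsto \mathbf 1\{A_2A_1z_i+\beta>0\} \tag{1}$$
at every position, where $A_1,A_2\in\mathbb Z^{d\times d}$ and $\beta\in\mathbb Z^d$. Its *height* is the largest absolute row sum of $A_1$ or $A_2$, or absolute entry of $\beta$. Any layer of AND, OR, NOT, or threshold gates is a local instruction. The factorization lets many thresholds share an integer sum formed in a scratch coordinate.

A *disjointness read* names four fields $\mathsf Q,\mathsf K,\mathsf V,\mathsf O$ of coordinates and sets
$$\mathsf O_i\leftarrow\bigvee\{\mathsf V_j:\langle \mathsf Q_i,\mathsf K_j\rangle=0\}, \tag{2}$$
with the disjunction taken bitwise. It is *legal* if $\mathsf O$ is initially zero everywhere and some position has $\mathsf K=0$. The *size* of a list of instructions is $d$ plus the number of its nonzero matrix entries.

We use $N$ working positions, each holding its binary index, and one flagged *sink* position. The sink's key and value fields are zeroed before every read, and reads target fresh scratch bits. All reads are therefore legal. For $\mathsf Q=(p,\neg p)$ and $\mathsf K=(\neg p',p')$, the inner product is the Hamming distance of $p$ and $p'$. We call the resulting read a *lookup*.

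**Normal form.** Let $\bar c$ be the least power of two at least $c$, and regard the constants as $[c]\subseteq[\bar c]$. Introduce an input predicate $\mathrm{Dom}$ that holds exactly on $[c]$. Give every rule exactly $v$ variables, add the premise $\mathrm{Dom}(x)$ for each of them, and pad all atoms to arity $a$ with the constant $0$. The action of $\mathcal T$ on the original atoms is unchanged, and no other atom is ever derived.

**Words and jobs.** Fix a power of two $b\le\bar c$, and split each constant into a high digit in $[\bar c/b]$ and a low digit in $[b]$. The high digits of an atom's arguments form its *address*. The $b^a$ fact bits with a given predicate and address form a *word*. The word is stored at the position whose index is that address, called its *owner*.

A *plan* is a rule with $h$ variables declared *pinned* and the other $u=v-h$ declared *free*. A *seed* assigns constants to the pinned variables. A *job* consists of a seed and the high digits of the free variables. Each *offset* $y\in[b]^u$ completes a job to a substitution. Thus a job has $b^u$ completions but involves only $O(b^a)$ facts.

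**Theorem 1 (Joint testing of jobs and offsets).** *Let $N$ be a power of two with $\max\{(\bar c/b)^a,b^u\}\le N\le\bar c^{\,v}$. Suppose each working position holds at most one job of a given plan. Then $O(1)$ instructions of size $O(b^a+\log c)$ deliver to the owners exactly the heads of those completions whose premises all hold.*

*Proof.* For an atom $\mathsf A$ of the plan, let $X_{\mathsf A}$ and $Y_{\mathsf A}$ be its sets of pinned and free variables. Then $|X_{\mathsf A}|+|Y_{\mathsf A}|\le a$. The job determines the address of $\mathsf A$. Its index within the word is a fixed injective function $\iota_{\mathsf A}(x',y')$ of the low digits $x'\in[b]^{X_{\mathsf A}}$ and $y'\in[b]^{Y_{\mathsf A}}$.

Position $i$ forms the one-hot code $e_{\mathsf A}$ of the value $x'$ given by its seed. A one-hot code has a constant-depth circuit of size linear in its length: decode the two halves of the binary index and take pairwise conjunctions. For each premise $\mathsf A$, the position looks up the corresponding word $w_{\mathsf A}$ and computes
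$$\mathsf Q_i[\mathsf A,y']=\neg\bigvee_{x'}\big(e_{\mathsf A}[x']\wedge w_{\mathsf A}[\iota_{\mathsf A}(x',y')]\big).$$
There are at most $b^a$ pairs $(x',y')$.

Position $j$ interprets the last $u\log b$ bits of its index as an offset $y(j)$. Every offset occurs, since $N\ge b^u$. Writing $\mathsf h$ for the head, the position forms the one-hot codes
$$\mathsf K_j[\mathsf A,y']=\mathbf 1\{y(j)|_{Y_{\mathsf A}}=y'\},\qquad \mathsf V_j[y']=\mathbf 1\{y(j)|_{Y_{\mathsf h}}=y'\}.$$
Consequently,
$$\langle\mathsf Q_i,\mathsf K_j\rangle=\#\{\text{premises false when job }i\text{ is completed by }y(j)\}. \tag{3}$$
All premises in (3) are evaluated under one substitution. After the read (2), $\mathsf O_i[y']=1$ exactly when some satisfying completion of job $i$ restricts to $y'$ on $Y_{\mathsf h}$.

Position $i$ now builds a word with bit $e_{\mathsf h}[x']\wedge\mathsf O_i[y']$ at index $\iota_{\mathsf h}(x',y')$ and zeros elsewhere. A position without a job uses the zero word. In a final lookup, each position uses its index as query, its head address as key, and this word as value. Each owner receives the union of the heads addressed to it. □

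For $N=b^u$, the read (3) tests $N^2$ substitutions. Its keys are computed from position indices, so the weights contain no table of substitutions.

## 4 INVARIANT NEIGHBORHOODS OF EVERY RADIUS BELOW ONE

The inner products in (3) are long, and constant errors in their entries would overwhelm the score gap. Each block therefore restores its input before attention reads it. The constants in this section are absolute.

**Theorem 2 (Native realization of an instruction).** *Let $0<r<1$. Let $M$ be a power of two that is at least $128$, $L$, $d$, $1/r$, $2/(1-r)$, and the height of the instruction if it is local. Put $\eta=M^{-6}$. There is a block that satisfies*
$$\mathcal Q_r(z)\longrightarrow\mathcal Q_{3\eta}(z')\subseteq\mathcal Q_r(z') \tag{4}$$
*for every legal input $z$ with result $z'$. The inclusion persists when each sublayer output is perturbed arbitrarily by at most $\eta$ per coordinate. The number of nonzero parameters is linear in the size of the instruction, and each parameter is a dyadic rational with $O(\log M)$ bits.*

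No radius $r\ge1$ is possible for signed codes, because the boxes of different fact assignments would intersect. The tolerance inside the block also covers rounding.

**Corollary 3 (Finite precision).** *For some $p=O(\log M)$, inclusion (4) holds when every parameter is perturbed by at most $2^{-p}$ and every elementary operation with exact result $t$, $|t|\le2^p$, has error at most $2^{-p}(1+|t|)$. Here softmax is evaluated after subtracting the row maximum, and SiLU is evaluated as $te^{\min(t,0)}/(1+e^{-|t|})$.*

Both proofs are in Appendix A. Since (4) can be iterated, the required precision is independent of the horizon.

## 5 SHARED RULE TEMPLATES WITHOUT SEQUENTIAL ENUMERATION

Repeating Theorem 1 over all jobs computes one application of $\mathcal T$. Doing so in every round multiplies the enumeration cost by $\delta$. To avoid this factor, we pin the variables of one premise and process a seed only once, after that premise becomes true. The network ranks the waiting seeds and distributes their jobs over its positions.

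**Theorem 4 (Shared templates with parallel substitution search).** *Let $n\le S\le G$ and $0<r<1$. Each row below is attained by a network of state size $O(S)$ with $O(1)$ blocks per macrostep.*

| | Positions | Width $d$ and parameters $W$ | Horizon $T_{\rm mac}$ |
|---|---|---|---|
| (a) | $N+1$, with $N=\Theta(S^{1-a/v})$ | $O(S^{a/v})$ | $O(\delta+G/N^2)$ |
| (b) | $N+1$, with $N=\Theta(S^{v/(v+a)})$ | $O(S^{a/(v+a)})$ | $O(\delta\lceil G/N^2\rceil)$ |
| (c) | $1$ | $O(S)$ | $O(n+G/S)$ |
| (d) | $1$ | $O(S)$ | $O(\delta G/S)$ |

*For $S=\sqrt{Gn}$, row (b) is attained with $O(\sqrt G)$ positions, $W=O(\sqrt n)$, and $T_{\rm mac}=\delta$.*

*In each case there is an abstract update $H$ of facts and control such that*
$$F(\mathcal Q_r(z))\subseteq\mathcal Q_r(H(z)) \tag{5}$$
*for every encoded abstract state $z$. The corresponding inclusion holds for each intermediate block. The update replaces the fact set $\Phi$ by a set between $\Phi$ and $\mathcal T(\Phi)$. From macrostep $T_{\rm mac}$ onward, the facts equal $\mathrm{Cl}_{\mathcal R}(\Gamma)$, and a fixed full-vocabulary readout answers any fixed ground query with margin at least one.*

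*The weights do not depend on $\Gamma$, $\delta$, or the horizon. For fixed $r$, the execution guarantees also hold in the arithmetic of Corollary 3 with $p=O(\log c)$.*

Appendix B defines $H$ and bounds its horizon. Appendix C implements rows (a) and (b), and Appendix D implements rows (c) and (d). Since $\delta=O(n)$, a sufficient horizon can be fixed before the input is known.

At $S=n$, all four rows have the state size of the source theorem. The source's coverage argument gives $O(\delta G)$ macrosteps, which is $O(Gn)$ in the worst case. Rows (c) and (d) improve these bounds with the same single residual and the same order of parameters. Row (a) gives
$$W=O(n^{a/v}),\qquad T_{\rm mac}=O\big(\delta+G/n^{2-2a/v}\big). \tag{6}$$
When $v>2a$, the number of substitutions per macrostep in (6) exceeds the number of state coordinates by a polynomial factor. Row (b) has this property whenever $v>a$.

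For example, consider any program with ternary predicates and nine variables per rule. The source theorem uses $O(c^3)$ coordinates, $O(c^3)$ parameters, and $O(c^{12})$ macrosteps. Row (a) uses $O(c^3)$ coordinates, $O(c)$ parameters, and $O(c^5)$ macrosteps. Testing one substitution at every coordinate in every step would take order $c^6$ steps for a single scan. For the source's reachability program, row (c) reduces the guaranteed horizon from $O(c^5)$ to $O(c^2)$.

## 6 LIMITS ON THE NUMBER OF SUBSTITUTIONS PER STEP

We next consider whether another general construction could exceed the exponent two in (6). The *CNF hypothesis* states that, for every $\gamma>0$, satisfiability of formulas with $\nu$ variables and $m$ clauses of unrestricted width cannot be decided in time $2^{(1-\gamma)\nu}m^{O(1)}$ (Cygan et al., 2016). It remains open after the recent refutations of the fixed-width exponential time hypotheses (MIT Hardness Group et al., 2026; Kundu et al., 2026).

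A *compiler of rate $\mu$* is an algorithm with the following properties for some integer $k\ge2$.

1. It receives a nonrecursive one-rule program with $v=ka$, a domain size, an input, and a ground query. In time $O((n+W)(\log c)^{O(1)})$, it produces a looped network, an initial state, a linear readout, and a horizon $1\le T=O(G/n^\mu)$.
2. The network has state size $O(n)$ and $O(1)$ sublayers per macrostep. Several heads are allowed. Hidden widths and total head dimensions are $O(d)$.
3. All numbers produced are rationals with $p=O(\log c)$ bits. The answer is correct with margin one whenever each sublayer output is perturbed by at most $2^{-p}$.

The hidden factors are those of Section 2. Row (a) is a compiler of rate $2-2/k$ for every $k$, and row (d) is a compiler of rate one.

**Theorem 5 (Optimal rates).** *Under the CNF hypothesis, every compiler has rate at most two. Every compiler that uses one position and $W=O(n)$ parameters has rate at most one.*

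The proof, in Appendix E, uses only the time needed to evaluate a macrostep. The bound of one therefore also applies to a construction that simulates $O(n)$ word operations of a uniform sequential or parallel machine per macrostep, whatever algorithm that machine runs.

## 7 VERIFICATION SCOPE AND CONCLUSION

Theorem 4 removes the one-substitution-per-step cost of certified Horn deduction. It also replaces a small real-arithmetic neighborhood by a finite-precision certificate of any radius below one. Checking the certificate requires comparing the matrices with the instruction list and checking the inequalities on $M$. No fact assignments need to be enumerated.

The improvement has costs. Rows (a) and (b) use unmasked attention over live positions. The number of blocks depends on the program, weights have magnitude polynomial in $c$, and hidden factors may be exponential in $v$. The radius $r$ applies at block boundaries, with an inverse-polynomial tolerance inside blocks. The weights depend on $c$, as in the source but unlike those of Merrill & Sabharwal (2025).

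Theorem 5 is conditional and concerns constructions uniform in the program. Particular programs admit faster methods, as the matrix-power construction of Yehudai et al. (2025) shows for reachability. We make no claim about trained networks.

## A NATIVE REALIZATION OF THE INSTRUCTIONS

### A.1 Normalization and threshold units

Use stabilizer $M^{10}$ and gain $M^5$, so that
$$\mathcal N(y)=y\Big(1+\frac{\|y\|_2^2}{dM^{10}}\Big)^{-1/2}.$$
Dividing the residual and all output projections by $M^5$ gives an equivalent network with the source's stabilizer of one. We work in the unscaled coordinates, in which fact scores are centered at $\pm1$. From $1-(1+t)^{-1/2}\le t/2$ we obtain
$$\|y\|_\infty\le2M\quad\Longrightarrow\quad\|y-\mathcal N(y)\|_\infty\le4M^{-7}\le\eta. \tag{7}$$

Let $f_{\rm S}$ denote SiLU, put $\kappa=M^7$, and define
$$s(t)=\frac{f_{\rm S}(\kappa(Mt+1))-f_{\rm S}(\kappa(Mt-1))}{2\kappa}.$$
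With ReLU in place of SiLU, this equals $\mathbf 1\{t>0\}$ for $|t|\ge1/M$. Since $|f_{\rm S}(t)-\max(t,0)|\le|t|e^{-|t|}<1/2$,
$$|t|\ge1/M\quad\Longrightarrow\quad|s(t)-\mathbf 1\{t>0\}|\le\frac1{2\kappa}. \tag{8}$$
Each evaluation of $s$ takes two hidden units. Two more produce $-\mathcal N_j$ exactly, through $f_{\rm S}(t)-f_{\rm S}(-t)=t$. Both feed-forward sublayers below therefore have $4d$ hidden units.

### A.2 Proof of Theorem 2

For a read, put $A_1=I$. At each position, the first sublayer computes
$$y_j=x_j-\mathcal N_j(x)+\sum_l(A_1)_{jl}\,s(\mathcal N_l(x)).$$
On $\mathcal Q_r(z)$, the number $\mathcal N_l(x)$ has the sign of $2z_l-1$ and magnitude at least $1-r-\eta\ge1/M$. By (7), (8), and the row-sum bound, $y$ is within $2\eta$ of $A_1z$. It is within $3\eta$ after perturbation.

The last sublayer computes
$$x'_j=y_j-\mathcal N_j(y)+2s(\xi_j)-1,$$
where $y$ now denotes its own input and $\xi_j$ is affine in $\mathcal N(y)$. Suppose $\|y\|_\infty\le2M$ and $(2z_j'-1)\xi_j\ge1/4$. Then (7) and (8) place $x'$ within $3\eta$ of $2z'-\mathbf 1$, including the last perturbation. It remains to verify these two conditions.

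*Local instruction.* The attention output is zero. After its perturbation, $y$ is within $4\eta$ of $A_1z$, so $\|y\|_\infty\le2M$. Take $\xi=A_2\mathcal N(y)+\beta-\tfrac12\mathbf 1$. Each coordinate is within $5M\eta<1/4$ of a half-integer with the required sign.

*Disjointness read.* The normalized fields $\widehat{\mathsf Q},\widehat{\mathsf K},\widehat{\mathsf V}$ are within $4\eta$ of their bits. Use the scores $-M\langle\widehat{\mathsf Q}_i,\widehat{\mathsf K}_j\rangle$. They differ from $-M\langle\mathsf Q_i,\mathsf K_j\rangle$ by at most
$$Md(8\eta+16\eta^2)\le9M^{-4}.$$
Each softmax weight thus changes by a factor between $e^{-18M^{-4}}$ and $e^{18M^{-4}}$. The weight vector changes by at most $19M^{-4}$ in $\ell_1$.

The set $D_i=\{j:\langle\mathsf Q_i,\mathsf K_j\rangle=0\}$ is nonempty by legality. The unperturbed scores are zero on $D_i$ and at most $-M$ elsewhere. Their softmax is within $2Le^{-M}$ in $\ell_1$ of the uniform distribution on $D_i$. Hence the head output differs from the mean of $\mathsf V_j$ over $D_i$ by at most
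$$4\eta+19M^{-4}+2Me^{-M}\le20M^{-4}$$
per coordinate.

The output projection multiplies by $L$ and writes to $\mathsf O$. A coordinate of $L$ times the mean is zero when the disjunction in (2) is zero, and lies in $[1,L]$ otherwise. After perturbation, every coordinate of the state is therefore within $4\eta+20M^{-3}$ of a number that is zero if its result bit is zero and lies in $[1,M]$ otherwise. Both conditions follow with $\xi_j=\mathcal N_j(y)-1/2$.

The parameter bounds can be read from the formulas. Finally, $3\eta\le r$ because $M\ge1/r$. □

### A.3 Proof of Corollary 3

Every sublayer input in the preceding proof has maximum norm at most $2M$. A sublayer is a composition of a bounded number of stages. Each stage consists of sums or maxima of $O(M)$ terms, products, exponentials of nonpositive numbers, or square roots of and divisions by numbers at least one.

All parameters and exact intermediate values have magnitude $M^{O(1)}$. Within distance $1/2$ of its exact arguments, each stage is $M^{O(1)}$-Lipschitz in its inputs and parameters, and it adds rounding error $M^{O(1)}2^{-p}$. The computed sublayer output is therefore within $M^{O(1)}2^{-p}$ of the exact output on the same input. For $p$ a sufficiently large multiple of $\log M$, this is at most $\eta$, which Theorem 2 permits. □

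## B THE ABSTRACT SCHEDULE AND ITS PROGRESS

Fix $h\in\{0,a\}$ and powers of two $b\le\bar c$ and $N\ge1$. For $h=0$, the plans are the rules, and each has one empty seed. For $h=a$, make one plan for each rule and each of its premises, called the *trigger*. Pin a set of exactly $a$ variables that includes the trigger's variables. Let $P$ be the number of plans, and put
$$J=(\bar c/b)^{v-h},\qquad \tau=\max\{1,J/N\},\qquad B=\max\{1,N/J\}.$$
Each seed has $J$ jobs, and $\tau N=BJ$.

An abstract state contains the fact set $\Phi$, a clock $t\in[\tau]$, and, for each plan, a set of *retired* seeds and a list of at most $B$ *selected* seeds. Initially the clock is zero and these sets and lists are empty. For $h=a$, a seed is *pending* if its trigger instance belongs to $\Phi$ and it is not retired. Order seeds by their tuple of high digits and then by their tuple of low digits. The update $H$ has three steps.

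1. If $t=0$, replace each selected list. For $h=0$, select the empty seed. For $h=a$, select and retire the first $B$ pending seeds, or all of them if there are fewer.
2. For each plan and each $i\in[N]$, take the seed in slot $\lfloor i/J\rfloor$ of the list, if present, and its job numbered $(tN+i)\bmod J$. Add the heads of all completions whose bodies lie in the incoming set $\Phi$.
3. Increment $t$ modulo $\tau$.

A *batch* consists of $\tau$ updates starting at $t=0$. It runs every job of every seed selected at its start.

**Lemma 6 (Progress).** *Each update replaces $\Phi$ by a set between $\Phi$ and $\mathcal T(\Phi)$. Closure is reached within*
$$\delta\max\Big\{1,\frac{\bar c^{\,v}}{Nb^v}\Big\}\ \text{ updates if }h=0,\qquad O\Big(\delta+\frac{G}{Nb^{v-a}}\Big)\ \text{ updates if }h=a. \tag{9}$$

*Proof.* The first claim follows from step 2, and it keeps $\Phi$ inside the closure. For $h=0$, each batch tests every substitution, so $\delta$ batches suffice.

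Let $h=a$. Call a batch *complete* if it selects all pending seeds of all plans. We claim that a complete batch starting from $\Phi$ ends with a superset of $\mathcal T(\Phi)$.

Consider a rule instance with body in $\Phi$, and let $j$ be the first batch at whose start this body was known. Choose a premise that was not known at the start of batch $j-1$, or any premise if $j$ is the first batch. Bodies are nonempty in the normal form. In the plan triggered by this premise, the instance determines a seed. That seed was not pending at the start of any batch before $j$, so it was not retired. From batch $j$ onward it is pending until selected. It is therefore selected in some batch from $j$ up to the complete batch under consideration. Its job then runs with the whole body known, and the head is added. This proves the claim.

By monotonicity of $\mathcal T$, closure is reached after $\delta$ complete batches. Every other batch retires $B$ seeds of some plan, so there are at most $P\bar c^{\,a}/B$ such batches. Since $\tau/B=J/N$, the number of updates needed is at most
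$$\tau\delta+\frac{P\bar c^{\,a}J}{N}=\tau\delta+\frac{P\bar c^{\,v}}{Nb^{v-a}} .$$
If $\tau=1$, this is (9). Otherwise $\tau=J/N$, and $\delta=O(\bar c^{\,a})$ absorbs the first term into the second. □

## C IMPLEMENTATION ON MANY POSITIONS

All binary integers in this appendix have at most $\ell=v\log\bar c+2$ bits.

### C.1 Operations within a word

**Lemma 7.** *Let $w$ be a power of two and let $p\in\{0,1\}^w$. A constant number of local instructions of size $O(w+\ell)$ can perform each of the following operations.*

1. *Convert an index in $[w]$ between binary and one-hot form.*
2. *Compute the number $|p|$ of ones in binary.*
3. *Keep only the first $s$ ones of $p$, where $s$ is an integer affine function of $O(\ell)$ stored bits. None are kept if $s\le0$, and all are kept if $s\ge|p|$.*
4. *Find the index of the $s$th one, when it exists.*

*Proof.* Arrange the word in row-major order with at most $\sqrt{2w}$ rows and at most $\sqrt{2w}$ columns, both numbers being powers of two.

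For (1), decode the row and column separately and take conjunctions. Conversely, take the disjunction of each row and each column and encode the two resulting short vectors.

For (2), form $|p|$ once in $A_1$ and compare it with $0,\dots,2w$. Adjacent comparisons give a one-hot code, to which (1) applies.

For (3), form $s$ and the row sums in $A_1$, with the constant term of $s$ placed in the bias. In $A_2$, test for each row whether the number of ones through that row is at most $s$. This takes $O(w)$ entries. Keep the rows that pass, and call the result $p^*$. Identify the first failing row, if any, and copy it to a vector $p'$ using $O(w)$ wires. Keep its entry in column $l$ exactly when $|p^*|+\sum_{j\le l}p'_j\le s$. These comparisons again take $O(w+\ell)$ entries.

For (4), compare the results of (3) for $s$ and $s-1$ and apply (1). □

### C.2 Ranking and distributing the pending seeds

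We use one external result. The sum of $f$ integers of $\ell$ bits is computed by constant-depth threshold circuits that have size, and can be constructed in time, at most $(f\ell)^{C_0}$ for an absolute constant $C_0$ (Chandra et al., 1984).

**Lemma 8 (Prefix sums).** *Let $0<\varepsilon\le1$ and let $N\le\bar c^{\,v}$ be a power of two. Suppose position $i$ holds an integer $m_i\ge0$, with $\sum_i m_i\le\bar c^{\,a}$. Then $O(1)$ instructions of size $O(c^\varepsilon)$ compute $g_i=\sum_{j<i}m_j$ at every working position.*

*Proof.* Write indices in base $f=2^\phi$, where $\phi=\max\{1,\lfloor\varepsilon\log c/(2C_0)\rfloor\}$. There are $O(v/\varepsilon)$ digits, and $(f\ell)^{C_0}=O(c^\varepsilon)$.

After level $l$, position $i$ holds two numbers. The first is the total of $m_j$ over indices that agree with $i$ outside the lowest $l$ digits. The second is the part of this total with $j<i$. At level zero they are $m_i$ and $0$.

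For the next level, perform a lookup whose query and key are the index with digit $l+1$ deleted. The value has $f$ slots. It contains the sender's total in the slot named by the deleted digit, and zeros elsewhere. Each position thereby receives the totals of all subgroups of its new group. Their sum is its new total. It adds the slots below its own digit to its partial sum. Both additions use the cited circuits. After the last level, the partial sum is $g_i$. □

**Lemma 9 (Selection).** *Let $h=a$, $0<\varepsilon\le1$, and $(\bar c/b)^a\le N\le\bar c^{\,v}$. Store the retired bits of a plan in words, indexing seeds as atoms are indexed. Then $O(1)$ instructions of size $O(b^a+c^\varepsilon)$ retire the first $B$ pending seeds, or all if there are fewer. They also give position $i$ the pending seed of zero-based rank $\lfloor i/J\rfloor$, or report that none exists.*

*Proof.* Put $w=b^a$. The seeds owned by position $j$ share their high digits, so their trigger instances lie in one fact word. One lookup, a fixed rewiring, and a conjunction with the negated retired bits give the pending word $p_j$. Positions that are not owners set $p_j=0$. Lemmas 7 and 8 give $m_j=|p_j|$ and $g_j=\sum_{j'<j}m_{j'}$. Owner $j$ retires the first $B-g_j$ ones of $p_j$.

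A position seeking rank $s$ must find the unique $j$, if any, with $g_j\le s<g_j+m_j$. Write $s=s'w+s''$ and $g_j=g'w+g''$ with $s'',g''\in[w]$. Since $m_j\le w$, the condition holds exactly when, for some $e\in\{0,1\}$,
$$s'=g'+e\qquad\text{and}\qquad0\le ew+s''-g''<m_j. \tag{10}$$

Use one disjointness read for each $e$. The query is the lookup code of $s'$ followed by the one-hot code of $s''$. The key is the lookup code of $g'+e$ followed by the $w$ bits marking the values of $s''$ that violate the inequalities in (10). These bits need size $O(w+\ell)$, because $g''$ and $m_j$ are formed once in $A_1$. The inner product vanishes exactly when (10) holds.

The value contains $j$, $g_j$, $p_j$, and a validity bit equal to one. The requested seed has high digits $j$. Its low digits are the index of the $(s-g_j+1)$th one of $p_j$, which Lemma 7 computes. □

### C.3 Proof of Theorem 4, rows (a) and (b)

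**Encoding.** Choose powers of two $b\le\bar c$ and $N$ with
$$\max\{(\bar c/b)^a,\ b^{v-h}\}\le N\le\bar c^{\,v}. \tag{11}$$
Working position $i$ stores its index and the clock. For each plan it also stores the selected seed in slot $\lfloor i/J\rfloor$ with a validity bit, or zeros if that slot is empty. Owners store the fact words and retired words. The sink stores only its flag. All remaining bits are zero at macrostep boundaries.

**One macrostep.** For $h=a$, apply Lemma 9 to each plan in scratch space, and keep the results only if the clock is zero. For $h=0$, a zero clock sets the validity bits at the positions with $i<J$. This performs step 1 of $H$.

The job number $(tN+i)\bmod J$ is a substring of the concatenated clock and index bits. Apply Theorem 1 to each plan and collect the heads in a buffer. The last instruction adds the buffer to the facts, installs the incremented clock, and clears the scratch bits and the sink's data. Incrementing an $\ell$-bit number has constant depth and size $O(\ell^2)$. The result is the encoding of $H(z)$, and only the last instruction changes a fact coordinate.

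The number of instructions is polynomial in $|\mathcal R|$ and $1/\varepsilon$. Their size is $O(b^a+c^\varepsilon)$, and their heights have $O(\log c)$ bits. Apply Theorem 2 to all of them with one value of $M$. This proves (5), the intermediate inclusions, and
$$d,\ W=O(b^a+c^\varepsilon).$$
Induction and Lemma 6 give the horizon (9), and Corollary 3 gives the precision claim.

**Readout.** At the owner of the query $q$, give the two answer tokens the logits $\pm2M\mathcal N_q(x)$ and give every other token logit zero. On the terminal box, $\mathcal N_q(x)$ has the correct sign and magnitude at least $1/M$. The margin is at least two, and at least one after rounding.

**Parameters.** Take $\varepsilon=1/(2v)$ and $\bar S=\max\{S,\bar c^{\,a}\}$. Then $\bar S=\Theta(S)$ and $\bar S\le\bar c^{\,v}$.

For row (a), take $h=a$, let $b$ be the least power of two with $b^v\ge\bar S$, and put $N=b^{v-a}$. For row (b), take $h=0$, let $b$ be the least power of two with $b^{v+a}\ge\bar S$, and put $N=b^v$. In both cases $b\le\bar c$ and $Nb^a\ge\bar c^{\,a}$, so (11) holds. Also $c^\varepsilon\le b^a$ and $Nb^a=\Theta(S)$. Since $Nb^{v-h}=N^2$, equation (9) gives the stated horizons.

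For $S=\sqrt{Gn}$, take $h=0$, let $b$ be the least power of two with $b^2\ge\bar c$, and put $N=b^v$. Then $\sqrt c\le b\le2\sqrt c$, condition (11) holds, and $Nb^v\ge\bar c^{\,v}$. Equation (9) gives $T_{\rm mac}=\delta$. □

## D IMPLEMENTATION IN A SINGLE RESIDUAL

*Proof of Theorem 4, rows (c) and (d).* Use the schedule with $N=1$, taking $h=a$ for row (c) and $h=0$ for row (d). Let $u=v-h$, and let $b$ be the largest power of two with $b\le\bar c$ and $b^u\le S$. Either $b=\bar c$ or $(2b)^u>S$, so $J=O(1+c^u/S)$. Lemma 6 gives horizon $O(nJ)=O(n+G/S)$ for $h=a$, and horizon $\delta J=O(\delta G/S)$ for $h=0$.

Store the whole abstract state at one position. We implement $H$ with local instructions, so no sink is needed. Here $B=1$. For $h=a$, each pending bit is the conjunction of a fact bit and a negated retired bit. Lemma 7 with $w=\bar c^{\,a}$ selects and retires the first pending seed.

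An assignment to the variables of an atom $\mathsf A$ is a pair $(\zeta,y')$. The part $\zeta$ consists of the pinned values and the free high digits, and $y'$ consists of the free low digits. There are at most $\bar c^{\,a}$ such pairs. Let $e_{\mathsf A}$ be the one-hot code of the value $\zeta$ given by the current job. For each premise, compute
$$t_{\mathsf A}[y']=\bigvee_\zeta\big(e_{\mathsf A}[\zeta]\wedge\mathbf 1\{\mathsf A(\zeta,y')\in\Phi\}\big).$$
Then compute
$$o[y']=\bigvee_{y\in[b]^u:\ y|_{Y_{\mathsf h}}=y'}\ \ \bigwedge_{\text{premises }\mathsf A}t_{\mathsf A}[y|_{Y_{\mathsf A}}].$$
Add $\mathsf h(\zeta,y')$ when a seed is selected and $e_{\mathsf h}[\zeta]\wedge o[y']$ holds. Finally, advance the clock and clear the scratch bits.

These circuits have constant depth and size $O(n+b^u)=O(S)$. Theorem 2, Corollary 3, and the readout of Appendix C.3 complete the proof. □

## E PROOF OF THE CONDITIONAL LOWER BOUND

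*Proof of Theorem 5.* Put $\mu_0=2$ in the general case and $\mu_0=1$ in the single-position case. Suppose a compiler has rate $\mu>\mu_0$.

**Sequential evaluation.** A macrostep takes $O(Ld^2+L^2d)=O(n^2)$ elementary operations. With one position and $W=O(n)$, it takes $O(n)$.

Normalized inputs are bounded, so each sublayer changes a coordinate by at most $(d2^p)^{O(1)}$. The stabilizer is at least $2^{-p}$. The argument of Appendix A.3 therefore evaluates each sublayer within $2^{-p}$ using $O(p+\log(LdT))=O(\log c)$ bits. The computed trajectory is one of the permitted perturbed trajectories, so it gives the correct answer. Including compilation, and writing out the hidden factors, the query is decided in time
$$2^{Cv}(|\mathcal R|\log c)^C\,G/n^{\mu-\mu_0}$$
for a constant $C$ depending only on the compiler.

Put $\gamma=\min\{1,\mu-\mu_0\}/(2k)$, $\lambda=\lceil C/\gamma\rceil$, and $c=2^\lambda$. Then $2^{Cv}\le G^\gamma$. Since $G=n^k$, we also have $n^{\mu-\mu_0}\ge G^{2\gamma}$. The time is thus at most
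$$G^{1-\gamma}(\lambda|\mathcal R|)^C. \tag{12}$$

**Reducing clause width.** Take a CNF formula with $\nu$ variables and $m$ clauses, none of which repeats a variable. Put $a=\lceil\nu/(k\lambda)\rceil$ and $v=ka$. We use the branching rule of Schuler (2005). While some clause has more than $a$ literals, either replace it by its first $a$ literals, or set those literals false and simplify. The formula is satisfiable exactly when one of the two branches is.

A path contains at most $m$ branches of the first kind and at most $\nu/a\le k\lambda$ of the second. There are therefore at most $(m+k\lambda+1)^{k\lambda}$ leaves, which is polynomial in $m$. Every leaf formula has width at most $a$.

**Encoding a leaf.** Add unused variables and divide the Boolean variables into $v$ groups of size $\lambda$. A constant in $[c]$ encodes an assignment to one group. A leaf without clauses is satisfiable. Otherwise, for each clause $i$, choose an $a$-tuple $e_i$ of distinct groups that contains its variables. Let the input predicate $C_i$ list the assignments to these groups that satisfy the clause. Let $D$ hold for every constant, and use the rule
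$$\bigwedge_{j=1}^vD(x_j)\ \wedge\ \bigwedge_iC_i(x_{e_i})\ \longrightarrow\ \mathrm{Sat}.$$
It derives $\mathrm{Sat}$ exactly when the leaf formula is satisfiable. The input is built in time $n(m+\nu)^{O(1)}$, and $n\le G^{1/2}\le G^{1-\gamma}$.

Finally, $G=2^{\lambda ka}\le2^{\nu+k\lambda}$. Applying (12) at every leaf decides the original formula in time $2^{(1-\gamma)\nu}(m+\nu)^{O(1)}$. Up to a constant factor this is at most $2^{(1-\gamma/2)\nu}m^{O(1)}$, which contradicts the CNF hypothesis. □
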